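# Frequent Patterns in Random Databases without the Markov Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average number of frequent patterns in a database whose $n$ rows are independent words of length $m$, emitted by one source over a finite alphabet, with $n$ polynomially related to $m$. Lhote estimated this number for linear and constant frequency thresholds under two sufficient conditions, which he verified for irreducible Markovian dynamical sources. We first replace both conditions by necessary and sufficient ones. For a constant threshold $\gamma\ge2$, this follows from an inequality valid for every source. We then remove the Markov property. For a covering dynamical source whose slopes are at least $2^{1/\gamma}$ in absolute value, the average number of $\gamma$-frequent patterns is $\kappa\binom n\gamma\lambda^m$, up to an exponentially small relative error. The constant $2^{1/\gamma}$ cannot be lowered.

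**Keywords:** Data mining, Frequent patterns, Probabilistic analysis, Non-Markovian dynamical sources, Transfer operators.

## 1 Introduction

Many data mining tasks start by listing the patterns shared by at least $\gamma$ rows of a table [Agrawal et al., 1993]. The cost of this step depends on the number of such patterns. That number is exponential in the worst case for every threshold, so a probabilistic model is needed to see the effect of the threshold.

Bernoulli and Markov chain databases were analysed in [Lhote et al., 2005]. For closed patterns, precise asymptotics are now available when all entries are independent [Bodini, 2026]. For frequent patterns with correlated columns, the most general results we know are those of [Lhote, 2010]. That paper proves a polynomial bound for linear thresholds under its Condition 1, and an asymptotic equivalent for constant thresholds under its Condition 2-$\gamma$. It then shows that irreducible Markovian dynamical sources satisfy both conditions and have a purely exponential growth law. Non-Markovian dynamical sources are left out. These include $x\mapsto\beta x\bmod1$ for all but countably many $\beta>1$.

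In this article, we determine exactly which sources satisfy the polynomial bound [Theorem 1], and which satisfy the equivalent for a constant $\gamma\ge2$ [Theorem 2]. In particular, Condition 2-$\gamma$ does not depend on $\gamma$ and follows from Condition 1. We next show that all covering dynamical sources satisfy both conditions. They also satisfy the purely exponential law under a hypothesis which holds for Markovian sources, for sources of constant slope, and for all sources with slopes at least $2^{1/\gamma}$ [Theorem 3]. Finally, we show that the law can fail under any smaller bound on the slopes [Theorem 4].

## 2 Model of databases

### 2.1 Frequent patterns

Let $\mathcal E$ be a fixed alphabet of $q\ge2$ letters. A database consists of $n$ words of $\mathcal E^m$, called rows. A *pattern* is a word $X\in(\mathcal E\cup\{*\})^m$, and its size $|X|$ is its number of letters other than $*$. We write $Y\subset X$ if $Y$ is obtained from $X$ by replacing some letters with stars. A row $w$ *supports* $X$ if $X\subset w$. A pattern is *$\gamma$-frequent* if at least $\gamma$ rows support it. The pattern $*^m$ is counted.

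### 2.2 Random databases

A *source* is any sequence of probability laws on the sets $\mathcal E^m$. The rows are independent and follow this law. In asymptotic statements, $m\to\infty$ and $n$ is *admissible*, meaning that $\log n=\Theta(\log m)$.

Let $p_X$ be the probability that a row supports $X$, and let $D_\gamma$ be the number of columns in which $\gamma$ independent rows do not all agree. The average number of $\gamma$-frequent patterns and the average number of patterns common to $\gamma$ rows are
$$F_{\gamma,m,n}=\sum_X\mathbb P[\mathrm{Bin}(n,p_X)\ge\gamma],\qquad \Sigma_{\gamma,m}=\sum_Xp_X^\gamma=\mathbb E[2^{m-D_\gamma}].$$
The two conditions of [Lhote, 2010] are the following.

**Condition 1.** For some $M>0$ and $\theta\in(0,1)$, all patterns satisfy $p_X\le M\theta^{|X|}$.

**Condition 2-$\gamma$.** The ratio $\Sigma_{\gamma+1,m}/\Sigma_{\gamma,m}$ is exponentially small in $m$.

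Below, $c$ and $C$ denote positive constants whose values may change.

## 3 Main results

### 3.1 Linear frequency threshold

A threshold is linear if $\gamma\sim rn$ with $0<r<1$. Let $N_m(r)$ be the number of patterns with $p_X\ge r$.

**Condition 1′.** For every $\varepsilon>0$ and all large $m$, every pattern with $p_X>0$ satisfies $|X|\le m^\varepsilon(1+\log(1/p_X))$.

**Theorem 1.** *Under Condition 1′, if $\gamma\sim rn$ and $0<\varepsilon<r$, then*
$$(1-o(1))\,N_m(r+\varepsilon)\le F_{\gamma,m,n}\le N_m(r-\varepsilon)+o(1).$$
*For an arbitrary source, $F_{\gamma,m,n}$ is polynomially bounded for every linear threshold and every admissible $n$ if and only if Condition 1′ holds and $N_m(r)$ is polynomially bounded for every $r\in(0,1)$.*

Condition 1 implies Condition 1′. For small $\varepsilon$ it also gives $N_m(r-\varepsilon)=O(m^{j_0})$, where $j_0=\max\{j:M\theta^j\ge r\}$. This recovers Lhote's bound.

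### 3.2 Constant frequency threshold

Here a single quantity governs all thresholds. It is $\delta_m=\mathbb E[2^{-D_2}]$, where $D_2$ is the Hamming distance between two rows.

**Condition 2′.** For every $k$, one has $\delta_m=O(m^{-k})$.

**Theorem 2.** *Put $\eta=\gamma^{-1}\log_2(1+q^{1-\gamma})$. For every source, every $m$ and all $n\ge\gamma\ge2$,*
$$1-n\,\delta_m^{\eta}\ \le\ \frac{F_{\gamma,m,n}}{\binom n\gamma\Sigma_{\gamma,m}}\ \le\ \min\Big\{1,\Big(\frac{\gamma}{n\delta_m}\Big)^{\gamma-1}\Big\}.$$
*Hence, for fixed $\gamma\ge2$, the equivalence $F_{\gamma,m,n}\sim\binom n\gamma\Sigma_{\gamma,m}$ holds for every admissible $n$ if and only if Condition 2′ holds.*

Let $\pi_m=\max_{w\in\mathcal E^m}p_w$ be the largest probability of a complete row.

**Corollary.** *For each $\gamma\ge1$, Condition 2-$\gamma$ holds if and only if $\pi_m$ is exponentially small. In particular, it follows from Condition 1. Condition 2′ holds as soon as $\log(1/\pi_m)/\log^2m\to\infty$.*

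For example, let the columns with square index be independent fair bits and all the others be constant. Every Condition 2-$\gamma$ fails, but the equivalence holds.

Theorem 2 also allows $\gamma$ to grow. Since $\eta\ge q^{1-\gamma}/\gamma$, the equivalence is uniform over $2\le\gamma\le(1-\varepsilon)\log_qm$ whenever $\pi_m$ is exponentially small.

### 3.3 Proofs

*Proof of Theorem 1.* The lower bound follows from Chebyshev's inequality and holds for every source.

For the upper bound, consider patterns with $0<p_X<r-\varepsilon$, and put $t_X=1+\log(1/p_X)$. The relative entropy of a Bernoulli law of parameter $\gamma/n$ with respect to one of parameter $p_X$ is at least $2(\gamma/n-p_X)^2$. It is also at least $(\gamma/n)\log(1/p_X)-\log2$. So it is at least $c\,t_X$, and Chernoff's bound shows that $X$ is frequent with probability at most $e^{-cnt_X}$.

Choose $a>0$ with $n\ge m^{2a}$ for large $m$. By Condition 1′, a pattern with $j\le t_X<j+1$ has size at most $2jm^a$. These patterns therefore contribute at most
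$$\sum_{j\ge1}(qm+1)^{2jm^a}e^{-cjm^{2a}}=o(1).$$

It remains to show that Condition 1′ is necessary. If it fails, then for some $\varepsilon>0$ and infinitely many $m$ there is a pattern with $|X|>m^\varepsilon t_X$. Take $n=\lceil m^{\varepsilon/2}\rceil$. For any $\gamma\le n$ and large such $m$,
$$F_{\gamma,m,n}\ge2^{|X|}p_X^n\ge\exp\big((m^\varepsilon\log2-n)t_X\big)\ge\exp(m^\varepsilon/2).\qquad\square$$

The key to Theorem 2 is an inequality whose exponent does not depend on $m$. Write $S_\gamma=2^{-m}\Sigma_{\gamma,m}=\mathbb E[2^{-D_\gamma}]$, so that $S_1=1$ and $S_2=\delta_m$.

**Lemma 1.** *For every source and every $\gamma\ge2$, one has $\Sigma_{\gamma,m}\ge(1+q^{1-\gamma})^m$ and $S_{\gamma+1}\le S_\gamma^{1+\eta}$.*

*Proof.* Let $A$ be a pattern with $d$ stars, and let $\varphi(A)$ be the mean of $p_Y$ over its $2^{m-d}$ subpatterns $Y$.

Choose $Y\subset A$ and a set of $k$ positions where $A$ has a star. The $q^k$ ways to fill these positions in $Y$ give patterns whose probabilities add up to $p_Y$. By convexity, their $\gamma$-th powers add up to at least $q^{(1-\gamma)k}p_Y^\gamma$. Different choices give different patterns, so
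$$\Sigma_{\gamma,m}\ge(1+q^{1-\gamma})^d\sum_{Y\subset A}p_Y^\gamma\ge(1+q^{1-\gamma})^d\,2^{m-d}\varphi(A)^\gamma.$$
The choice $A=*^m$ gives the first claim. In general, we obtain $\varphi(A)\le S_\gamma^{1/\gamma}2^{d(1/\gamma-\eta)}$.

Now let $A$ be the largest pattern common to the first $\gamma$ rows, so that $d=D_\gamma$. The next row supports a fraction $2^{D_\gamma-D_{\gamma+1}}$ of the subpatterns of $A$. Given the first $\gamma$ rows, the mean of this fraction is $\varphi(A)$. Thus
$$S_{\gamma+1}=\mathbb E[2^{-D_\gamma}\varphi(A)]\le S_\gamma^{1/\gamma}\,\mathbb E\big[(2^{-D_\gamma})^{1-1/\gamma+\eta}\big]\le S_\gamma^{1+\eta}.$$
The last step is Jensen's inequality, since $0<1-1/\gamma+\eta\le1$. $\square$

*Proof of Theorem 2.* We have
$$\tbinom n\gamma p^\gamma(1-np)\le\mathbb P[\mathrm{Bin}(n,p)\ge\gamma]\le\tbinom n\gamma p^\gamma.$$
Summing over patterns places the ratio between $1-nS_{\gamma+1}/S_\gamma$ and $1$. By Lemma 1, $S_{\gamma+1}/S_\gamma\le S_\gamma^\eta\le\delta_m^\eta$.

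Since $\sum_Xp_X=2^m$, Markov's inequality gives $F_{\gamma,m,n}\le n2^m/\gamma$. Jensen's inequality for the weights $2^{-m}p_X$ gives $S_\gamma\ge\delta_m^{\gamma-1}$. Together with $\binom n\gamma\ge(n/\gamma)^\gamma$, these prove the remaining bound.

Condition 2′ makes the lower bound tend to $1$. If it fails, then $\delta_m\ge m^{-k}$ for some $k$ and infinitely many $m$. With $n=m^{k+1}$, the upper bound tends to $0$ along these $m$. $\square$

*Proof of the Corollary.* For $t\ge1$, Jensen's inequality and conditioning on the first row give
$$\delta_m^t\le\mathbb E[2^{-tD_2}]\le\pi_m(1+q2^{-t})^m.$$
If $\pi_m$ is exponentially small, a large fixed $t$ shows that $\delta_m$ is too. This is Condition 2-1, and Lemma 1 gives the others. Conversely, $S_{\gamma+1}/S_\gamma\ge S_{\gamma+1}\ge\pi_m^{\gamma+1}$. Finally, $t=\log_2(qm)$ gives $\delta_m\le(e\pi_m)^{1/t}$, which proves the last claim. $\square$

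## 4 Dynamical databases

We turn to the dynamical sources of [Vallée, 2001], generated by an expanding map $T$ of an interval. The covering property, which extends irreducibility, and the numbers $\rho$ and $\Lambda_\gamma$ are defined in Section 4.1.

**Theorem 3.** *Consider a dynamical source with a finite alphabet and an initial density of bounded variation.*

*(i) It satisfies Condition 2-$\gamma$ for every $\gamma\ge1$.*

*(ii) If it is covering, it satisfies Condition 1.*

*(iii) Suppose that it is covering, that $\gamma\ge2$ is fixed, and that*
$$\rho^\gamma\le1/2\quad\text{or}\quad\rho^\gamma<\Lambda_\gamma.\tag{H}$$
*Then there are $\kappa>0$, $\lambda>1$ and $\theta<1$ such that*
$$\Sigma_{\gamma,m}=\kappa\lambda^m(1+O(\theta^m)),\qquad F_{\gamma,m,n}=\kappa\tbinom n\gamma\lambda^m(1+O(n\theta^m)).$$
*Hypothesis (H) holds if the source is Markovian, or if $|T'|$ is constant, or if $\inf|T'|\ge2^{1/\gamma}$.*

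Thus every covering source obeys this law for all large fixed $\gamma$, and for all $\gamma\ge2$ if $\inf|T'|\ge\sqrt2$. The next theorem, proved in Section 5, shows that the slope bound is optimal.

**Theorem 4.** *Let $\gamma\ge2$ and $1<s<2^{1/\gamma}$. There are a number $\lambda>1$ and a covering, piecewise affine dynamical source with uniform initial density and $\inf|T'|>s$, such that*
$$\Sigma_{\gamma,m}^{1/m}\to\lambda\quad\text{and}\quad\Sigma_{\gamma,m}/\lambda^m\to0.$$
*For this source, $F_{\gamma,m,n}$ is not equivalent to $\kappa\binom n\gamma\mu^m$ for any $\kappa,\mu>0$.*

### 4.1 Dynamical sources

The interval $I=[0,1]$ is divided, up to endpoints, into open intervals $I_a$, $a\in\mathcal E$. On each of them, $T:I\to I$ extends to a $C^2$ map of the closure, and $\inf|T'|>1$. A point $x$ is drawn with a density $f_0$ of bounded variation. The source emits the labels of the intervals that contain $x,Tx,T^2x,\dots$

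For a word $w$ of length $k$, let $I_w$ be the open interval of points whose output starts with $w$. We consider only words with $I_w\neq\emptyset$. Put
$$J_w=T^kI_w,\qquad g_w=\sup_{I_w}|(T^k)'|^{-1}.$$
The empty word has $J_w=I$ and $g_w=1$. We have $g_{uv}\le g_ug_v$, so we may define
$$\Lambda_\gamma=\lim_k\Big(\sum_{|w|=k}g_w^\gamma\Big)^{1/k}=\inf_k\Big(\sum_{|w|=k}g_w^\gamma\Big)^{1/k}.$$
The variation of $\log|(T^k)'|$ on $I_w$ is at most $C\sum_{j<k}|T^jI_w|\le C$. This is the usual bounded distortion property.

The source is *covering* if every subinterval $J$ satisfies $T^NJ=I$, up to a null set, for some $N\ge1$ (compare [Liverani, 1995]). It is *Markovian* if each $J_a$ is a union of partition intervals, up to endpoints. An irreducible Markovian source, meaning one with a primitive transition matrix, is covering, because every interval contains some $I_w$. The map $x\mapsto\beta x\bmod1$ is covering for every $\beta>1$: an interval grows until it meets a discontinuity, and its next image contains some $(0,\varepsilon)$.

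A *boundary point* $b$ is an endpoint of some $I_a$, approached from inside $I_a$. Its iterates $T^kb$ and its first $k$ letters $b[k]$ are defined by one-sided limits. We call $b$ *free* if its orbit is infinite, and set
$$\rho=\max_{b\text{ free}}\ \limsup_k\ g_{b[k]}^{1/k},$$
with $\rho=0$ if no boundary point is free. Such orbits are known to govern the essential spectrum of transfer operators [Butterley et al., 2023].

We can already check the last sentence of Theorem 3. Since $\sum_{|w|=k}g_w\ge\sum_{|w|=k}|I_w|=1$, we have
$$\Lambda_\gamma\ge(\sup|T'|)^{1-\gamma},\qquad\rho\le(\inf|T'|)^{-1}.$$
These bounds settle the two cases concerning slopes. A Markovian source has no free boundary point, so $\rho=0$.

Let $\mathbf G$ be the density transformer, $\mathbf Gf(x)=\sum_{Ty=x}f(y)/|T'(y)|$. Put $\mathbf G_*=\mathbf G$ and $\mathbf G_af=\mathbf G(1_{I_a}f)$. For $X=x_1\cdots x_m$, put $\mathbf G_X=\mathbf G_{x_m}\cdots\mathbf G_{x_1}$, so that $p_X=\int\mathbf G_Xf_0$. Inequalities between functions are meant almost everywhere.

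For a covering source and every $\varepsilon>0$, there are $N$ and $c>0$ with
$$\mathbf G^N1_J\ge c\quad\text{for every interval }J\text{ with }|J|\ge\varepsilon.\tag{1}$$
Indeed, each such $J$ contains one of finitely many fixed intervals. Since $T$ is onto up to a null set, one $N$ serves for all of them.

### 4.2 A lower bound on the growth rate

In Sections 4.2 and 4.3, the source is covering and satisfies (H). Write $\Lambda=\Lambda_\gamma$. Let $Q_m=\sum_X(\int\mathbf G_X1)^\gamma$ be the value of $\Sigma_{\gamma,m}$ for the uniform initial density, and put $\lambda=\limsup Q_m^{1/m}$. By Lemma 1, $1<\lambda\le2$.

The case of $\gamma$ identical rows contributes at most $2^m\sum_{|w|=m}g_w^\gamma$ to $Q_m$. We show that $Q_m$ has a strictly larger growth rate. The first step below uses Hofbauer's description of the intervals $J_w$ [Hofbauer, 1979]. The second inserts disagreements between good words, in the spirit of the pressure estimates of [Climenhaga and Cyr, 2019].

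**Lemma 2.** *One has $\lambda>2\Lambda$.*

*Proof.* If $\rho^\gamma\ge\Lambda$, then (H) gives $2\Lambda\le1<\lambda$. So assume $\rho^\gamma<\Lambda$. The weight $\omega(w)=g_w^\gamma\Lambda^{-|w|}$ is submultiplicative, and $\sum_{|w|=k}\omega(w)\ge1$ for every $k$. Choose $K\ge1$ with
$$\sum_{b\text{ free}}\ \sum_{k\ge K}\omega(b[k])\le\tfrac12.$$
Let $P$ be the finite set of points $T^kb$ for which $b$ is not free or $k<K$. Choose $\varepsilon>0$ smaller than every $|J_a|$ and every distance between distinct points of $P$. Call a word $w$ *wide* if $|J_w|\ge\varepsilon$.

*Step 1: wide words have infinite total weight.* If $w$ is nonempty, each endpoint of $J_w$, approached from inside, has the form $T^kb$ with $b[k]$ a suffix of $w$. This follows by induction from $J_{wa}=T(J_w\cap I_a)$, since each endpoint of $J_w\cap I_a$ comes from $J_w$ or from $I_a$.

If $w$ is not wide, one endpoint of $J_w$ lies outside $P$. Then $w$ has a suffix $b[k]$ with $b$ free and $k\ge K$. Remove this suffix, and repeat until a wide word, possibly empty, remains. We obtain
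$$\infty=\sum_w\omega(w)\le\Big(\sum_{u\text{ wide}}\omega(u)\Big)\sum_{j\ge0}2^{-j}.$$

*Step 2: gluing wide words.* By (1) and bounded distortion, there are $N$ and $c$ such that $\mathbf G^N\mathbf G_u1\ge cg_u$ for all wide $u$, and $\mathbf G^N\mathbf G_a1\ge c$ for all letters $a$. By Step 1, there is a finite set $\mathcal U$ of wide words, with lengths all congruent modulo $N+1$, such that the polynomial
$$\Phi(z)=c^{2\gamma}z^{2N+1}\sum_{u\in\mathcal U}g_u^\gamma(2z)^{|u|}$$
satisfies $\Phi(1/(2\Lambda))>1$.

Fix two letters $a\ne a'$. Take $u_1,\dots,u_j\in\mathcal U$ with $\sum_i(|u_i|+2N+1)=m$. Consider the event that the first row supports
$$u_1*^Na*^N\ u_2*^Na*^N\cdots u_j*^Na*^N,$$
and the other $\gamma-1$ rows support the same pattern with each displayed $a$ replaced by $a'$. For the uniform initial density, its probability is at least $\prod_ic^{2\gamma}g_{u_i}^\gamma$. On this event, the rows agree in at least $\sum_i|u_i|$ columns.

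These events are disjoint. Indeed, the first disagreement lies between columns $|u_1|+1$ and $|u_1|+N+1$. The congruence condition then determines $|u_1|$, and the first row determines $u_1$. The same reasoning applies to each following block.

It follows that $\sum_mQ_mz^m\ge\sum_{j\ge1}\Phi(z)^j$ for $z>0$. The right side diverges for some $z<1/(2\Lambda)$, so $\lambda>2\Lambda$. $\square$

### 4.3 The operator for $\gamma$ rows

Let $BV$ be the space of complex functions of bounded variation on $I$, modulo null sets. The norm $\|f\|$ is the least total variation on $\mathbb R$ of a representative extended by zero. It dominates $\|f\|_\infty$.

We use the classical finite-rank approximation of transfer operators [Rychlik, 1983]. For a pattern $X$ of length $k$, write $\mathbf G_X=\mathbf K_X+\mathbf R_X$, where $\mathbf K_X$ replaces $f$ by its mean on each $I_w$, $|w|=k$, and then applies $\mathbf G_X$. The operator $\mathbf K_X$ has finite rank.

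Bounded distortion gives $\|\mathbf G_wf\|\le Cg_w(\operatorname{Var}_{I_w}f+\sup_{I_w}|f|)$. If $f$ has mean zero on $I_w$, the supremum is at most the variation. Summing over the words $w\supset X$ yields
$$\|\mathbf R_X\|\le C\max_{w\supset X}g_w,\qquad\|\mathbf K_Xf\|\le C_k\int\mathbf G_X|f|.\tag{2}$$
Here $C$ does not depend on $k$, and (H) has not been used.

Let $\mathcal B$ be the space of functions on $I^\gamma$ of the form $\sum_jf_{j1}\otimes\dots\otimes f_{j\gamma}$ with $\sum_j\prod_i\|f_{ji}\|<\infty$. With the infimum of these sums as norm, $\mathcal B$ is a Banach space continuously embedded in $L^\infty$. The operators $\mathbf G_X,\mathbf K_X,\mathbf R_X$ are bounded on both $L^1$ and $BV$. Their tensor products are therefore well defined on $\mathcal B$, with norm at most the product of the $BV$ operator norms.

As in [Lhote, 2010], one operator generates the sums $\Sigma_{\gamma,m}$:
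$$\mathbf L=\mathbf G^{\otimes\gamma}+\sum_{a\in\mathcal E}\mathbf G_a^{\otimes\gamma},\qquad\mathbf L^m=\sum_X\mathbf G_X^{\otimes\gamma},\qquad\Sigma_{\gamma,m}=\int_{I^\gamma}\mathbf L^mf_0^{\otimes\gamma}.$$

**Lemma 3.** *On $\mathcal B$, the operator $\mathbf L$ has spectral radius $\lambda$, and its essential spectral radius is strictly smaller.*

*Proof.* With sums over patterns of length $m$, put
$$U_m=\Big(\sum_X\|\mathbf G_X\|^\gamma\Big)^{1/\gamma},\qquad r_m=\Big(\sum_X\|\mathbf R_X\|^\gamma\Big)^{1/\gamma}.$$
Each word has $2^m$ subpatterns, so (2) gives $r_m^\gamma\le C2^m\sum_{|w|=m}g_w^\gamma$. By Lemma 2,
$$\limsup r_m^{1/m}\le(2\Lambda)^{1/\gamma}<\lambda^{1/\gamma}.$$

Let $X$ and $Y$ have lengths $m$ and $k$. From (2) and $|\mathbf G_Xf|\le\|f\|\,\mathbf G_X1$, we get
$$\|\mathbf G_{XY}\|\le\|\mathbf R_Y\|\,\|\mathbf G_X\|+C_k\int\mathbf G_{XY}1.$$
Minkowski's inequality gives $U_{m+k}\le r_kU_m+C_kQ_{m+k}^{1/\gamma}$. Fix $k$ with $r_k<\lambda^{k/\gamma}$ and iterate. This shows that $\limsup U_m^{1/m}\le\lambda^{1/\gamma}$. Since $cQ_m\le\|\mathbf L^m\|\le U_m^\gamma$, the spectral radius is $\lambda$.

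Replacing the tensor factors one at a time and applying Hölder's inequality, we find
$$\Big\|\mathbf L^m-\sum_X\mathbf K_X^{\otimes\gamma}\Big\|\le\gamma\sum_X\|\mathbf R_X\|\big(\|\mathbf G_X\|+\|\mathbf R_X\|\big)^{\gamma-1}\le\gamma\,r_m(U_m+r_m)^{\gamma-1}.$$
The subtracted operator has finite rank. The essential spectral radius is the limit of the $m$-th root of the distance from $\mathbf L^m$ to the compact operators [Nussbaum, 1970]. It is thus at most $(2\Lambda)^{1/\gamma}\lambda^{1-1/\gamma}<\lambda$. $\square$

### 4.4 Proof of Theorem 3

We need a standard statement of Krein–Rutman type, whose proof we include.

**Lemma 4.** *Let $\mathbf A$ be a positive bounded operator on $BV$ or $\mathcal B$, whose spectral radius $\mu$ exceeds its essential spectral radius. Suppose that every nonzero $f\ge0$ satisfies $\inf\mathbf A^Nf>0$ for some $N$. Then, in norm,*
$$\mu^{-m}\mathbf A^mf=\nu(f)h+O(\theta^m\|f\|),$$
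*where $\theta<1$, $\inf h>0$, and $\nu$ is a linear form that is positive on every nonzero $f\ge0$.*

*Proof.* Normalise $\mu=1$. The spectrum on the unit circle consists of finitely many eigenvalues of finite multiplicity, which are poles of the resolvent. Let $\phi$ be a corresponding eigenvector with $\|\phi\|_\infty=1$. Positivity gives $|\phi|=|\mathbf A^m\phi|\le\mathbf A^m1$, so $(t-\mathbf A)^{-1}1\ge|\phi|/(t-1)$ for $t>1$.

Hence $(t-\mathbf A)^{-1}1$ has a pole at $t=1$. Its leading coefficient $h$ is nonzero, nonnegative and fixed by $\mathbf A$, so $\inf h>0$. The powers of $\mathbf A$ are then bounded for $\|\cdot\|_\infty$, which excludes Jordan blocks on the unit circle.

The sum of the eigenspaces on the unit circle is spanned by real functions. On this space, $\mathbf A^{m_j}$ tends to the identity along some sequence $m_j\to\infty$. Take a real $f$ in it, and put $t=\operatorname{ess\,inf}(f/h)$. If $f\ne th$, then $\mathbf A^m(f-th)\ge ch$ for all large $m$. Passing to the limit gives $f-th\ge ch$, which contradicts the choice of $t$.

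So this space is spanned by $h$, and the expansion follows. Finally, $\mathbf A^Nf\ge ch$ implies $\nu(f)\ge c$. $\square$

*Proof of (i).* We have $\pi_m\le\|f_0\|_\infty(\inf|T'|)^{-m}$, so the Corollary applies.

*Proof of (iii).* Every element of $\mathcal B$ is a uniform limit of step functions on boxes. A nonzero $f\ge0$ is therefore bounded below by a positive constant on some box. Since $\mathbf L\ge\mathbf G^{\otimes\gamma}$, (1) gives $\inf\mathbf L^Nf>0$ for some $N$. Lemmas 3 and 4 now give the estimate of $\Sigma_{\gamma,m}$, with $\kappa=\nu(f_0^{\otimes\gamma})\int h>0$. By (i), $\delta_m$ is exponentially small, so Theorem 2 gives the estimate of $F_{\gamma,m,n}$.

*Proof of (ii).* By (2) with $X=*^k$, the essential spectral radius of $\mathbf G$ on $BV$ is below $1$. Its spectral radius is $1$, because $\mathbf G$ preserves integrals and does not increase $L^1$ norms. By (1) and Lemma 4, we obtain the classical estimate
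$$\mathbf G^Nf=\Big(\int f\Big)h+O(\theta^N\|f\|),\qquad\int h=1,\quad\inf h>0.$$
Thus $\mathbf G^N\mathbf G_a$ converges in norm to the operator $f\mapsto(\int_{I_a}f)h$. A product of $j$ such limits has norm at most $\|h\|p^{j-1}$, where $p=\max_a\int_{I_a}h<1$.

Fix $j$ so that this bound is at most $1/4$. Then fix $N$ so that every product of $j$ operators $\mathbf G^{N_i}\mathbf G_{a_i}$ with all $N_i\ge N$ has norm at most $1/2$.

Given $X$, keep one out of every $N+1$ of its letters and append $N$ stars. This does not decrease its probability, and each remaining letter is now followed by at least $N$ stars. The powers of $\mathbf G$ are bounded on $BV$. Hence $p_X\le C\,2^{-|X|/(j(N+1))}$, which is Condition 1. $\square$

## 5 A slowly expanding model of databases

This section proves Theorem 4. The source will alternate between deterministic stretches and a random corridor in which rows rarely agree. Fix $\beta$ with $s<\beta<2^{1/\gamma}$.

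### 5.1 Construction of the source

An affine interval exchange is a bijection $f$ of an interval $H$ that is affine and increasing on each of finitely many subintervals $H_a$. Denote its slopes by $s_a$. We use the following result of [Camelier and Gutierrez, 1997]; see also the main theorem of [Marmi et al., 2010].

> There is an affine interval exchange that has a wandering interval and is semi-conjugate, by a monotone map respecting the exchanged intervals, to a minimal, uniquely ergodic standard interval exchange.

Shrink the wandering interval $W_0$ so that its iterates avoid the finitely many singularities. The sets $W_\ell=f^{-\ell}W_0$, $\ell\in\mathbb Z$, are then disjoint intervals, each contained in one $H_a$. By unique ergodicity, they visit each $H_a$ with the same frequency in both time directions. So $\log|W_\ell|=\chi\ell+o(|\ell|)$ as $\ell\to\pm\infty$, for a single constant $\chi$. The lengths are bounded, which forces $\chi=0$. Thus
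$$\sum_{\ell\ge0}|W_\ell|<\infty,\qquad|W_\ell|^{1/\ell}\to1\quad(\ell\to+\infty).\tag{3}$$

We may assume that $s_a>s/\beta$ for all $a$. Otherwise, adjoin to $H$ new intervals of lengths $s_a^{i/M}|H_a|$, $0<i<M$, and let $H_a$ pass through them in order before it reaches $f(H_a)$. The new exchange has slopes $s_a^{1/M}$, which are close to $1$ for large $M$. The interval $W_0$ still wanders, and (3) still holds.

We now give the intervals $W_\ell$ geometrically decreasing weights. A similar device links interval exchanges to piecewise contractions in [Pires, 2019]. Let $\psi$ be a primitive of
$$\Delta=\sum_{\ell\ge0}\beta^{-\ell}1_{W_\ell},$$
and put $V=\psi(H)$ and $V_\ell=\psi(W_\ell)$. The intervals $V_\ell$, $\ell\ge0$, have lengths $\beta^{-\ell}|W_\ell|$ and fill $V$ up to a null set.

Outside $W_0$ we have $\Delta\circ f=\beta\Delta$. So, for $x$ and $x'$ in the same component of $H_a\setminus W_0$,
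$$\psi(fx')-\psi(fx)=\beta s_a\,(\psi(x')-\psi(x)).$$
Therefore $T\circ\psi=\psi\circ f$ defines a map on $V\setminus V_0$ with finitely many affine branches, of slopes $\beta s_a>s$. Each $V_{\ell+1}$ lies in one branch and is mapped onto $V_\ell$.

Put $a_\ell=|V_\ell|/|V|$. By (3), $\sum_\ell a_\ell\beta^\ell<\infty$. Since $\beta^\gamma<2$, we can choose an integer $B\ge2$, and then an integer $R\ge2$, such that
$$t:=\Big(\frac{1+1/B}2\Big)^{1/\gamma}<\frac1\beta,\qquad\xi:=(t\beta)^R\sum_{\ell\ge0}a_\ell\beta^\ell<1.$$

The *corridor* consists of $Z_1=V_0$ and of new intervals $Z_2,\dots,Z_R$ of length $|V|$, placed next to $V$. Put $Z_{R+1}=V$. For $1\le i\le R$, cut $Z_i$ into $B$ equal pieces, and let $T$ map each piece affinely onto $Z_{i+1}$. These branches have slopes at least $B>s$. Give every branch its own letter, and rescale $I=V\cup Z_2\cup\dots\cup Z_R$ to $[0,1]$.

A uniform point of $V$ performs independent *cycles*. With probability $a_\ell$, a cycle emits $\ell$ letters determined by $\ell$, followed by $R$ independent corridor letters, each uniform among $B$ values. The point is then uniform on $V$ again. A uniform point of $I$ behaves in the same way after fewer than $R$ initial corridor steps.

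We check that the source is covering. Up to a null set, $V$ is a union of intervals of length at most $B^{-j}|V|$, each mapped onto $V$ after $j$ cycles. Every subinterval of $V$ contains one of them for large $j$. Hence every subinterval of $I$ has an iterate that contains $V$. Moreover $T^{\ell+R}V_\ell=V$ for all $\ell\ge0$, and $T^{i-1}V\supset Z_i$. It follows that $T^{2R}V=I$, up to a null set.

### 5.2 Proof of Theorem 4

Put $\lambda=2\beta^{-\gamma}>1$. All points of $V_m$ emit the same first $m$ letters. By (3),
$$\Sigma_{\gamma,m}\ge2^m|V_m|^\gamma=\lambda^me^{o(m)}.\tag{4}$$

For the upper bound, let $\tau_m$ be the number of corridor letters among the first $m$ letters of a row. Condition on the lengths of the initial stretches and of all the cycles of $\gamma$ rows. The columns are then independent. In a column where some row is in the corridor, all rows agree with probability at most $1/B$. Such a column contributes a factor of at most $(1+1/B)/2=t^\gamma$ to the conditional mean of $2^{-D_\gamma}$. The number of these columns is at least the average of the $\gamma$ values of $\tau_m$. Since the rows are independent,
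$$\Sigma_{\gamma,m}\le2^m\big(\mathbb E[t^{\tau_m}]\big)^\gamma.\tag{5}$$

We split $\sum_m\beta^m\mathbb E[t^{\tau_m}]$ according to the number of completed cycles. Each completed cycle contributes the factor $\xi$. The initial corridor steps contribute a factor of at most $1$, since $t\beta<1$. The unfinished cycle contributes at most
$$\Psi=\sum_{\ell\ge0}a_\ell\sum_{i<\ell+R}\beta^i<\infty.$$
Therefore
$$\sum_m\beta^m\,\mathbb E[t^{\tau_m}]\le R+\frac{\Psi}{1-\xi}<\infty.$$
So $\mathbb E[t^{\tau_m}]=o(\beta^{-m})$, and (5) gives $\Sigma_{\gamma,m}=o(\lambda^m)$. Together with (4), this proves both limits. The assertion about $F_{\gamma,m,n}$ follows, because Theorems 2 and 3(i) give $F_{\gamma,m,n}\sim\binom n\gamma\Sigma_{\gamma,m}$. $\square$

## References

[Agrawal et al., 1993] R. Agrawal, T. Imieliński and A. Swami. Mining association rules between sets of items in large databases. *Proc. ACM SIGMOD*.

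[Bodini, 2026] O. Bodini. Formal concepts in random binary contexts: asymptotic enumeration, concentration, and higher-dimensional extensions. arXiv:2612.13217.

[Butterley et al., 2023] O. Butterley, G. Canestrari and S. Jain. Discontinuities cause essential spectrum. *Comm. Math. Phys.* arXiv:2205.12607.

[Camelier and Gutierrez, 1997] R. Camelier and C. Gutierrez. Affine interval exchange transformations with wandering intervals. *Ergodic Theory Dynam. Systems* 17.

[Climenhaga and Cyr, 2019] V. Climenhaga and V. Cyr. Positive entropy equilibrium states. *Israel J. Math.* arXiv:1708.02272.

[Hofbauer, 1979] F. Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. *Israel J. Math.* 34.

[Lhote, 2010] L. Lhote. Number of frequent patterns in random databases. In *Advances in Data Analysis*, Birkhäuser. HAL hal-01082026. Statements are quoted from the short version.

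[Lhote et al., 2005] L. Lhote, F. Rioult and A. Soulet. Average number of frequent (closed) patterns in Bernoulli and Markovian databases. *Proc. IEEE ICDM*.

[Liverani, 1995] C. Liverani. Decay of correlations for piecewise expanding maps. *J. Stat. Phys.* 78.

[Marmi et al., 2010] S. Marmi, P. Moussa and J.-C. Yoccoz. Affine interval exchange maps with a wandering interval. *Proc. London Math. Soc.* 100. arXiv:0805.4737.

[Nussbaum, 1970] R. Nussbaum. The radius of the essential spectrum. *Duke Math. J.* 37.

[Pires, 2019] B. Pires. Symbolic dynamics of piecewise contractions. *Nonlinearity* 32. arXiv:1803.01226.

[Rychlik, 1983] M. Rychlik. Bounded variation and invariant measures. *Studia Math.* 76.

[Vallée, 2001] B. Vallée. Dynamical sources in information theory: fundamental intervals and word prefixes. *Algorithmica* 29.
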